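# Minimum-Flip Trees Support a Vanishing Fraction of the Clades of Large Random Phylogenies at Fixed Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correction objectives infer a perfect phylogeny from a noisy mutation matrix by minimizing the weighted number of flipped entries. Satas, Myers and Shah showed that these objectives can prefer a wrong tree, and asked how far the optimum lies from the truth. We show that for large random trees it shares almost no clades with the truth.

Fix any positive error rates and flip weights, and call a clade *supported* if contracting its edge raises the cost. For every true tree on $n$ leaves, all edge lengths and any number of mutations, with high probability every tree that is locally optimal under nearest-neighbor interchange has only $O(n/\log n)$ disjoint supported internal clades. For a Yule or uniformly random true tree, the fraction of true clades that are supported therefore tends to zero. With unlimited data, the normalized Robinson–Foulds distance tends to its maximum value of one.

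We also describe the global optimum for unlimited data, equal edge lengths, and unit or likelihood weights. Whatever the true tree, the optimum has between $\Omega(n/\log^2 n)$ and $O(n/\log n)$ cherries, and it matches true clades of at least logarithmic size up to $O(\log n)$ leaves on average. For Yule trees, the expected number of cherries is $\Theta(n/\log n)$ and the expected error per true clade is $\Theta(\log\log n)$ leaves.

**Keywords and phrases** Perfect Phylogeny, Minimum Flip, Resolution Limit, Tree Shape, Single-Cell Sequencing

## 1 Introduction

In a perfect phylogeny, the cells that carry a mutation form a clade, and the tree can be read off an error-free mutation matrix [5]. Single-cell measurements contain false positives and false negatives. A standard response is to find the cheapest set of flips that makes the matrix fit a tree [1]. With suitable weights, this is the same as maximizing the likelihood jointly over the tree and the placement of the mutations.

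Satas, Myers and Shah [14] proved that these objectives are statistically inconsistent: for all error rates and weights, there are a tree and edge lengths for which a wrong tree has lower expected cost. Inconsistency alone allows the optimum to be wrong in just one edge out of thousands. Their computations, on at most nine leaves, suggested a larger problem. They asked how far the optimum typically is from the true tree, which shapes the objective favors, and whether some error regime restores consistency for trees of all sizes when edge lengths are equal.

We address these questions for large trees, with fixed positive error rates and fixed weights. Our main result, Theorem 4, shows that the objective dictates the local shape of its solution. A typical binary tree has a number of cherries proportional to $n$ [10]. A tree that is even locally optimal in expected cost has $O(n/\log n)$ cherries, and nearly all of its clades below a logarithmic size are caterpillars. This holds for every true tree and all edge lengths. With finitely many mutations, the same bound applies to the number of disjoint internal clades that the data support.

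Almost all clades of a random tree are small, so almost all are lost (Corollary 11). In particular, no fixed positive error rates restore consistency under equal edge lengths. The fault lies with the objective, because under equal edge lengths $O(n^2\log n)$ mutations suffice to recover the whole tree by other means (Remark 12). Theorem 4 also covers missing entries and a class of entry-specific likelihoods, to which the authors of [14] expected inconsistency to extend.

Section 4 gives bounds in the other direction. They concern the global minimizer of expected cost, for a range of weights that includes unit and likelihood weights. They show that the order $n/\log n$ is sharp. Under equal edge lengths, they also show that large clades are approximately correct on average and that the number of inferred cherries is independent of the true tree up to a factor $O(\log n)$.

### 1.1 Related work

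**Inconsistency and shape bias.** The study of inconsistency in phylogenetics goes back to Felsenstein [3]. The closest analogue of our setting is ancestral maximum likelihood, which also optimizes over hidden variables. Mossel, Roch and Steel [11] showed that it returns a star in a particular zone of edge lengths. Wilkinson et al. [17] observed that minimum-flip supertrees tend to resolve conflicts in favor of unbalanced input trees. For the noise model studied here, the closest work is [14], from which we take the model and the idea that trees differ in their ability to absorb errors. Its proofs choose edge lengths for a given pair of trees and give no growing lower bound on the number of lost clades.

**Methods for single-cell data.** Local search on a hard-assignment likelihood underlies ScisTree and ScisTree2 [18, 19], and flip counts have been used to distinguish linear from branched evolution [16]. Han and Molloy [6] showed that quartet methods are consistent under unbiased errors.

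**Techniques.** We use local modification arguments in the tradition of finite energy in percolation [12] and of pattern theorems [8], together with heavy paths [15]. The estimates in Section 4 use the exponential tilting familiar from maximal segment scores [7]. The term "resolution limit" is borrowed from community detection [4].

## 2 Background

### 2.1 Perfect phylogenies

We identify a rooted binary tree $T$ on the leaf set $[n]$ with its family of $2n-1$ *clades*. These are the descendant sets $D_e$ of its edges, including a trunk edge above the root. A clade is *internal* if it has at least two leaves, a *cherry* if it has exactly two, and a *fork* if both of its children are internal. If $T$ has $\chi(T)$ cherries, it has $\chi(T)-1$ forks. A *caterpillar* is a tree without forks.

In each internal clade we call the larger child *heavy* and the other *light*, breaking ties by smallest label. Following heavy children partitions $T$ into *heavy paths*. A rooted *nearest-neighbor interchange* (NNI) turns a subtree $((A,B),Y)$ into $(A,(B,Y))$, and so replaces exactly one clade.

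**Observation model.** The true tree $T^*$ has edge lengths $p_e>0$ that sum to one. Each of $m$ independent mutations picks edge $e$ with probability $p_e$ and is carried by the leaves in $D_e$. Independently, each carrier is read as $0$ with probability $\alpha$ and each non-carrier is read as $1$ with probability $\beta$, where $\alpha,\beta\in(0,\frac12)$. We call this the *binary model*.

### 2.2 Flip costs as scores

Let $w_P>0$ and $w_N>0$ be the costs of $0\to1$ and $1\to0$ flips, and put $w=w_P/w_N$. Give leaf $i$ the *score* $\xi_i=1$ if it is read as $1$, and $\xi_i=-w$ otherwise. Define
$$S(Q)=\sum_{i\in Q}\xi_i,\qquad M_T=\max_{Q\in T}S(Q).$$
Assigning a column with $j$ ones to the clade $Q$ costs $w_N(j-S(Q))$. Minimizing the flip cost is therefore the same as maximizing the average of $M_T$ over the columns.

Our main theorem uses only the following property of the scores.

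▶ **Definition 1** (Noisy scores). Let $V\subset[-w,1]$ be a finite set containing $-w$ and $1$. A distribution $P$ on $V^n$ is *$q$-noisy* if it is a mixture of product distributions, in each of which every coordinate takes each of the values $-w$ and $1$ with probability at least $q>0$.

The binary model is $q$-noisy with $q=\min(\alpha,\beta)$. The definition also allows cell-specific error rates, independently missing entries (score $0$), and true patterns that violate the perfect phylogeny assumption. Rescaled entry-specific log-likelihood ratios qualify if they take finitely many values and meet the condition on the two extremes.

Let $P_m$ be the empirical distribution of $m$ independent draws from $P$. Put $P_\infty=P$, so that $m=\infty$ corresponds to the expected cost.

▶ **Definition 2** (Local optimality and support). A tree $T$ is *locally optimal* if no NNI increases the mean of $M_T$ under $P_m$. For $Q\in T$, let $U_Q$ be the event that $Q$ is the only clade of $T$ with score $M_T$. The clade $Q$ is *supported* if $P_m(U_Q)>0$.

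▶ **Remark 3.** A clade is supported exactly when removing it raises the cost. Collapsing the other edges is a standard convention in parsimony analysis [2]. For $m=\infty$ every clade $Q$ is supported, as the vector equal to $1$ on $Q$ and $-w$ elsewhere shows. For finite $m$, an internal clade other than $[n]$ that lies in all globally optimal trees is supported in each of them, since otherwise an NNI could replace it at no cost. Our bounds thus apply to the strict consensus of the optimal trees.

## 3 A Resolution Limit for Error-Correction Objectives

### 3.1 The main theorem

Write $\lambda=\ln n/\ln(1/q)$. For fixed error rates, $\lambda=\Theta(\log n)$.

▶ **Theorem 4** (Resolution limit). *For every $w>0$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $P$ be $q$-noisy, and let $m\in\{1,2,\dots,\infty\}$. With probability at least $1-e^{-n}$, no locally optimal tree has more than $Cn/\lambda$ pairwise disjoint supported internal clades.*

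*For $m=\infty$, every locally optimal tree has at most $Cn/\lambda$ cherries, and all but at most $n^{1/4}$ of its clades with at most $c\lambda$ leaves are caterpillars.*

**Intuition: small clades mask one another.** A cherry lowers the cost of a column only if no other clade scores as well. If the tree has many cherries, then in almost every column several of them read $11$ by chance. Any single cherry is then nearly worthless, even a true one, and it pays to trade it for a slightly larger clade. The same reasoning applies to clades of any size $b$ for which $nq^b$ is large.

The difficulty is that the events being compared may be exponentially rare, and nothing is assumed about where the mutations lie. We therefore compare their probabilities by mapping one event into another.

### 3.2 Planting a pattern

Raising the scores on a small set also raises the scores of its ancestors. The following lemma compensates for this by lowering a few other scores. We write $S'$ for scores computed from $\xi'$.

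▶ **Lemma 5** (Planting). *There is $C_1=C_1(w)$ such that the following holds for $n\ge3$ and every integer $r\ge1$. Let $W\subseteq[n]$ with $|W|\le r$, let $y\in\{-w,1\}^W$, and let $\mathcal R$ be a chain of subsets of $[n]\setminus W$. There is a randomized map $\xi\mapsto\xi'$ on $V^n$ such that:*

1. *$\xi'=y$ on $W$, and $\xi'\le\xi$ outside $W$.*
2. *$S'(R)\le\max\{0,\ S(R)-(1+w)r\}$ for every $R\in\mathcal R$.*
3. *For every $\xi$, a coordinate $v\notin W$ changes with probability at most $C_1r/|R(v)|$, where $R(v)$ is the smallest member of $\mathcal R$ containing $v$. If there is no such member, it does not change.*
4. *If $\xi$ has a $q$-noisy law $P$, then $\Pr(\xi'\in E)\le q^{-C_1r}(\ln n)P(E)$ for every event $E$.*

The proof is in Appendix A.1. Overwriting $W$ raises any score by at most $(1+w)r$. Property 2 therefore gives
$$S'(Q)\le\max\{S'(Q\cap W),\ S(Q)\}\qquad\text{whenever }Q\setminus W\in\mathcal R.\tag{1}$$

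For the rest of Section 3, put
$$c=\frac1{60C_1},\qquad k=\lfloor c\lambda\rfloor,\qquad \Lambda=n^{1/20}\ln n,\qquad\gamma=\min(1,w).$$
If $k=0$, Theorem 4 is trivial for $C\ge1/c$, so assume $k\ge1$. Since $q\le\frac12$, we have $k=O(\ln n)$. We use Lemma 5 only with $r\le3k$, so the factor in property 4 is at most $\Lambda$. Throughout, $n$ is large in terms of $w$.

### 3.3 Two interchanges at a fork

Consider a fork of $T$ with heavy child $X$ and light child $Y$. Write it as $((A,B),(Y_1,Y_2))$, where $A$ and $Y_1$ are the heavy children of $X$ and $Y$. Its *order* is $s=|B|+|Y|$. We use two NNIs:
$$(A,(B,Y))\ \text{ replaces } X \text{ by } L=B\cup Y,\qquad ((X,Y_1),Y_2)\ \text{ replaces } Y \text{ by } Z=X\cup Y_1.$$
Define the events
$$G_L=\{S(L)\ge M_T+\gamma\},\qquad G_Z=\{S(Z)\ge M_T+\gamma\},\qquad \mathrm{Low}_s=\{M_T\le s-1\},$$
and put $\eta_s=P(\mathrm{Low}_s)$. The vector with all entries $-w$ shows that $\eta_s>0$.

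The first NNI raises $M_T$ by at least $\gamma$ on $G_L$. It can lower $M_T$ only on $U_X$, and then by at most $s$, because $A$ remains a clade. The same holds for the second NNI with $G_Z$, $U_Y$ and $Y_1$. Every locally optimal tree therefore satisfies
$$\gamma P_m(G_L)\le sP_m(U_X),\qquad \gamma P_m(G_Z)\le sP_m(U_Y).\tag{2}$$

▶ **Lemma 6** (Gains at a fork). *For a fork of order $s\le2k$ in any tree,*
$$\eta_s\le\Lambda P(G_L)\qquad\text{and}\qquad P(U_X\setminus\mathrm{Low}_s)\le\Lambda P(G_Z).$$

**Proof.** By property 4, it suffices to map $\mathrm{Low}_s$ into $G_L$ and $U_X\setminus \mathrm{Low}_s$ into $G_Z$. In both cases we take $r=s+1$.

For the first map, fix $u\in A$. Let $W=L\cup\{u\}$, let $y$ be $1$ on $L$ and $-w$ at $u$, and let $\mathcal R=\{Q\setminus W:u\in Q\in T\}$. Suppose $\xi\in\mathrm{Low}_s$. Then $S'(L)=s$, and each clade $Q\in T$ is of one of three kinds.

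- If $Q$ is disjoint from $W$, then $S'(Q)\le S(Q)\le s-1$.
- If $Q\subseteq B$ or $Q\subseteq Y$, then $S'(Q)\le|Q|\le s-1$.
- If $u\in Q$, then $S'(Q)\le\max\{s-w,\ s-1\}$ by (1).

Hence $\xi'\in G_L$.

For the second map, let $W=L$, let $y$ be $1$ on $B\cup Y_1$ and $-w$ on $Y_2$, and let $\mathcal R=\{Q\setminus(X\cup Y):X\cup Y\subseteq Q\in T\}$. Suppose that $S(X)=M>s-1$, where $M=M_T(\xi)$. The scores on $A$ do not change, so $S'(Z)\ge M+1$. Each clade $Q\in T$ is of one of four kinds.

- If $Q$ is disjoint from $W$, then $S'(Q)\le M$.
- If $Q\subseteq B$ or $Q\subseteq Y$, then $S'(Q)\le s-1<M$.
- If $Q=X$, then $S'(Q)=S'(Z)-|Y_1|$.
- If $Q\supseteq X\cup Y$, put $R=Q\setminus(X\cup Y)$. From $S(Q)\le S(X)$ we get $S(R)\le-S(Y)\le ws$. Property 2 gives $S'(R)\le0$, so $S'(Q)\le S'(Z)-w|Y_2|$.

Hence $\xi'\in G_Z$. ◀

### 3.4 Masking of small clades

Call a clade *full* if all its leaves have score $1$. Let $H_{s,b}$ be the event that $\mathrm{Low}_s$ holds and at most one $b$-leaf clade of $T$ is full. A clade $F$ with $b$ leaves cannot be the unique maximizer when another $b$-leaf clade is full. Thus
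$$U_F\subseteq H_{s,b}\qquad\text{whenever }|F|=b<s.\tag{3}$$

▶ **Lemma 7** (Masking). *Let $2\le b<s\le2k$. If a tree has at least $n^{3/4}$ clades with $b$ leaves, then $P(H_{s,b})\le e^{-\sqrt n}\eta_s$.*

**Proof.** Let $F_1,\dots,F_N$ be the $b$-leaf clades, which are disjoint. Let $E_t$ be the event that $\mathrm{Low}_s$ holds and exactly $t$ of them are full. Fix $t\le\sqrt n$ and $\xi\in E_t$.

Obtain $\xi^{(i)}$ from Lemma 5 with $W=F_i$, $y\equiv1$, $r=b$ and $\mathcal R=\{Q\setminus F_i:F_i\subsetneq Q\in T\}$. By property 1 and (1), $\xi^{(i)}\in\mathrm{Low}_s$. The clade $F_i$ is now full, and no other $F_j$ has become full. So $\xi^{(i)}\in E_{t+1}$ unless $F_i$ was already full or a leaf of another full clade was changed.

Fix a leaf $v$ of a full clade $F_j$. For $i\ne j$, let $Q_i$ be the smallest clade containing $F_i$ and $v$. These clades are nested and contain $F_j$. If we list the indices $i\neq j$ by increasing $|Q_i|$, the $g$-th one therefore has $|Q_i\setminus F_i|\ge gb$. By property 3, the probabilities that $v$ changes sum over $i\ne j$ to at most $C_1(1+\ln n)$. There are $tb$ such leaves $v$, so
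$$\sum_{i=1}^N\Pr\big(\xi^{(i)}\in E_{t+1}\mid\xi\big)\ge N-t-C_1tb(1+\ln n)\ge N/2.$$
We average over $\xi\in E_t$ and apply property 4:
$$\frac N2P(E_t)\le\Lambda\sum_{i=1}^N P\big(E_{t+1}\cap\{F_i\text{ is full}\}\big)=\Lambda(t+1)P(E_{t+1}).$$
Since $N\ge n^{3/4}$, this gives $P(E_t)\le e^{-2}P(E_{t+1})$ for all $t\le\sqrt n$. Iterating,
$$P(H_{s,b})=P(E_0)+P(E_1)\le2e^{-2\lfloor\sqrt n\rfloor}\eta_s\le e^{-\sqrt n}\eta_s.\qquad◀$$

### 3.5 Proof of the main theorem

The inferred tree depends on the data, so we need sampling bounds that hold for all trees at once. Put $\delta=n^2/m$, with $\delta=0$ for $m=\infty$.

▶ **Lemma 8** (Sampling). *With probability at least $1-e^{-n}$, the following statements hold for all trees $T$.*

1. *Every event $E$ of the form $U_Q$, $G_L$ or $G_Z$ satisfies $P_m(E)\le2P(E)+\delta$ and $P(E)\le2P_m(E)+\delta$.*
2. *If $m<\infty$, $b<s\le 2k$ and $mP(H_{s,b})\le n^3e^{-\sqrt n}$, then fewer than $n^{3/4}$ columns lie in $H_{s,b}$.*

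**Proof.** For $m=\infty$ the statements always hold. Otherwise, let $J$ be a binomial count with mean $\nu$. Markov's inequality applied to $e^{J}$ and $e^{-J}$ gives $\Pr(J\ge2\nu+n^2)\le e^{-n^2}$ and $\Pr(\nu\ge2J+n^2)\le e^{-n^2/2}$. Also $\Pr(J\ge j)\le\nu^j$ for every integer $j\geq 1$, so each instance of statement 2 fails with probability at most $e^{-n^{5/4}/2}$. Take a union bound over at most $(2n)^n$ trees and $O(n^2)$ events per tree. ◀

▶ **Lemma 9** (Many forks force low scores to be rare). *Suppose the statements of Lemma 8 hold. If a locally optimal tree has more than $2n^{1/5}$ forks of the same order $s\le2k$, then $m<\infty$ and $m\eta_s\le n^3$.*

**Proof.** At each such fork, (2) and Lemma 8 give
$$P(G_L)\le\frac{4s}\gamma\big(P(U_X)+\delta\big),\qquad P(G_Z)\le\frac{4s}\gamma\big(P(U_Y)+\delta\big).$$
Put $\Gamma=n^{1/10}$, which exceeds $4s\Lambda/\gamma$. By Lemma 6,
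$$\eta_s\le\Gamma\big(P(U_X)+\delta\big),\qquad P(U_X\setminus\mathrm{Low}_s)\le\Gamma\big(P(U_Y)+\delta\big).$$
Since $|Y|\le s-1$, we have $U_Y\subseteq\mathrm{Low}_s$. Combining these facts,
$$\eta_s\le\Gamma^2\big(P(U_X\cap\mathrm{Low}_s)+P(U_Y\cap\mathrm{Low}_s)+2\delta\big).$$

Now sum over the $N>2\Gamma^2$ forks of order $s$. Their children are $2N$ distinct clades, and the events $U_Q$ are pairwise disjoint. Hence $N\eta_s\le\Gamma^2(\eta_s+2N\delta)$, which gives $\eta_s\le4\Gamma^2\delta$. As $\eta_s>0$, we must have $m<\infty$, and $m\eta_s\le4n^{11/5}\le n^3$. ◀

**Proof of Theorem 4.** Assume the statements of Lemma 8. Let $T$ be locally optimal, and let $\mathcal F$ be a family of disjoint supported internal clades.

Members of $\mathcal F$ lie on different heavy paths. Discard the one on the root's path, if there is one. For every other $F\in\mathcal F$, the top of its path is a light child $Y\supseteq F$. The parent of $Y$ is a fork, which we associate with $F$. Different members receive different forks, and the order of the fork exceeds $|F|$.

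Fewer than $n/k$ clades have two children with more than $k$ leaves each. Indeed, these are the branching vertices of the subtree of clades with more than $k$ leaves, whose minimal members are disjoint. A fork of order above $2k$ has $|Y|>k$ or $|B|>k$, so either the fork or its heavy child is such a clade. There are thus at most $2n/k$ forks of order above $2k$.

Group the remaining members of $\mathcal F$ by their size $b$ and the order $s\le2k$ of their fork. Suppose that some group has at least $n^{3/4}$ members. Lemma 9 gives $m<\infty$ and $m\eta_s\le n^3$. Lemma 7 then gives $mP(H_{s,b})\le n^3e^{-\sqrt n}$, so fewer than $n^{3/4}$ columns lie in $H_{s,b}$. But each member $F$ of the group is supported, and by (3) it has its own column in $U_F\subseteq H_{s,b}$. This is a contradiction. Therefore
$$|\mathcal F|\le1+2n/k+4k^2n^{3/4}\le Cn/\lambda.$$

For $m=\infty$, the cherries form such a family $\mathcal F$. Moreover, Lemma 9 allows at most $2n^{1/5}$ forks of each order $s\le k$. A non-caterpillar clade with at most $k$ leaves contains such a fork, and each fork lies in at most $k$ clades with at most $k$ leaves. So there are at most $2k^2n^{1/5}\le n^{1/4}$ such clades. ◀

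▶ **Remark 10.** The maximal supported internal clades with at most $b$ leaves are disjoint, so they cover at most $Cbn/\lambda$ leaves. When $b=o(\lambda)$, almost every cell therefore lies in no such clade.

### 3.6 Almost all true clades are lost

A *Yule tree* is grown by repeatedly splitting a uniformly chosen leaf. It has the same topology distribution as Kingman's coalescent. A *uniform tree* is chosen uniformly from all rooted binary trees on $[n]$.

Let $N_b$ and $N_{>b}$ count the clades of $T^*$ with exactly $b$ leaves and with more than $b$ leaves. For Yule trees and $1\le b<n$, the first formula below is known [13] and the second follows by summation:
$$\mathbb E N_b=\frac{2n}{b(b+1)},\qquad \mathbb E N_{>b}\le\frac{2n}{b+1}.\tag{4}$$

▶ **Corollary 11** (Vanishing recovery). *Consider the binary model with fixed $w$ and with $\min(\alpha,\beta)\ge n^{-o(1)}$, so that $\lambda\to\infty$. Let $T^*$ be a Yule or uniform tree, and let the edge lengths and $m\le\infty$ depend arbitrarily on $T^*$. Let $\rho$ be the largest number of true internal clades supported by a locally optimal tree. Then $\mathbb E\rho=o(n)$, and for Yule trees $\mathbb E\rho=O(n\ln\lambda/\lambda)$.*

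*In particular, for $m=\infty$ the normalized Robinson–Foulds distance from $T^*$ to the nearest locally optimal tree tends to $1$ in probability.*

For Yule trees and fixed error rates, the recovered fraction is thus $O(\log\log n/\log n)$.

**Proof.** Apply Theorem 4 conditionally on $T^*$. Its failure event contributes at most $ne^{-n}$ to $\mathbb E\rho$. Outside that event, since clades of equal size are disjoint, we have $\rho\le Cbn/\lambda+N_{>b}$ for every $b$.

For uniform trees, let $t_j=(2j-3)!!$ be the number of trees on $j$ leaves. Then
$$\frac{\mathbb EN_b}n=\frac1n\binom nb\frac{t_b\,t_{n-b+1}}{t_n}\longrightarrow\frac{t_b}{b!\,2^{b-1}}.$$
These limits sum to $2$, because $\sum_{b\ge1} t_bz^b/b!=1-\sqrt{1-2z}$. There are $2n-1$ clades in all, so $\lim_{b}\lim_n\mathbb EN_{>b}/n=0$. Hence $\mathbb E\rho=o(n)$.

For Yule trees, take $b=\lceil\lambda\rceil$. Let $h(v)$ count the true internal clades with at most $b$ leaves that contain $v$. Choose one leaf from each minimal supported internal clade. This gives at most $Cn/\lambda$ leaves, which together meet every supported internal clade. Since $h\le t+2^{h-t}$ for every $t\geq 0$,
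$$\rho\le N_{>b}+Ctn/\lambda+2^{-t}\sum_{v\in[n]}2^{h(v)}.$$
Splitting a random leaf of a $j$-leaf tree multiplies the expectation of $\sum_v2^{\mathrm{depth}(v)}$ by $1+3/j$. For a $j$-leaf Yule tree this expectation is therefore $j(j+1)(j+2)/6\le j^3$. Given their sizes, the maximal true clades with at most $b$ leaves are Yule trees. Hence $\mathbb E\sum_v2^{h(v)}\le b^2n$. Take $t=3\log_2b$ and use (4). ◀

▶ **Remark 12** (The data determine the tree). For distinct leaves $u,v$, the observed entries satisfy $\mathbb E(\hat x_u-\beta)(\hat x_v-\beta)=(1-\alpha-\beta)^2h_{uv}$, where $h_{uv}$ is the total length of the edges above both leaves. Under equal edge lengths, the closest pair of any triple has the largest $h_{uv}$, by a margin of at least $1/(2n-1)$. For fixed known error rates, Hoeffding's inequality shows that $O(n^2\log n)$ mutations resolve all triples, and hence $T^*$, with high probability.

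## 4 What the Global Optimum Retains

### 4.1 Sharpness and accuracy on large clades

In this section we use the binary model with $m=\infty$ and fixed $\alpha,\beta,w$. Constants $c,C>0$ depend only on these three parameters and may change from line to line. We call the weights *calibrated* if carriers have positive mean score and non-carriers have negative mean score:
$$\mu:=1-\alpha-\alpha w>0>\beta-(1-\beta)w.$$
Unit weights are calibrated. So are the likelihood weights $w_P=\ln\frac{1-\beta}\alpha$ and $w_N=\ln\frac{1-\alpha}\beta$, by the positivity of relative entropy.

We measure the error on a true clade $D$ by $d(D,T)=\min_{Q\in T}|D\triangle Q|$, a rooted version of the transfer index [9].

▶ **Theorem 13** (The global optimum). *For calibrated weights there are $\varepsilon,c,C>0$ such that the following holds for large $n$, every true tree and all edge lengths. Call an edge or clade large if it has more than $\varepsilon\ln n$ descendant leaves, and let $\pi$ be the total length of the large edges. Every minimizer $\hat T$ of the expected flip cost satisfies*
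$$\sum_{e\text{ large}}p_e\,d(D_e,\hat T)\le C(1+\pi\ln n).\tag{5}$$
*If $\pi\le\frac12$, it also satisfies*
$$\chi(\hat T)\ge c\max\Big\{\frac n{\ln^2n},\ e^{-C\pi\ln n}\frac n{\ln n}\Big\}.\tag{6}$$

The proof uses three estimates, proved in Appendix A.2. Let $\varphi(z)=\beta e^z+(1-\beta)e^{-zw}$. By calibration and convexity there is a unique $\theta>0$ with $\varphi(\theta)=1$, and $\varphi'(\theta)>0$. Put
$$\varepsilon=\frac1{3\theta},\qquad K=\Big\lceil\frac{2\ln n}{\theta\varphi'(\theta)}\Big\rceil.$$
Write $\mathbb E_D$ for the expectation when the set of carriers is $D$.

▶ **Lemma 14** (Expected best scores). *For calibrated weights, large $n$, every tree $T$ and every $D\subseteq[n]$:*

1. *If $|D|\le\varepsilon\ln n$, then $\mathbb E_DM_T\le\theta^{-1}\ln(\chi(T)+\sqrt n)+C$.*
2. *If $T$ has $g\ge1$ disjoint caterpillar clades with at least $K$ leaves each, then $\mathbb E_DM_T\ge\theta^{-1}\ln g-C$.*
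3. *$\mu|D|-C\,d(D,T)\le\mathbb E_DM_T\le\mu|D|-c\,d(D,T)+C\ln n$.*

**Proof of Theorem 13.** Write $\chi=\chi(\hat T)$. We compare $\hat T$ with two other trees.

*A competitor built from $T^*$.* Order the leaves so that every true clade is an interval. Cut this order into $g=\lfloor n/K\rfloor$ consecutive blocks of between $K$ and $2K$ leaves. Restrict $T^*$ to one representative from each block, and replace each representative by a caterpillar on its block. Call the result $T'$.

For a true clade $D$, the union of the blocks whose representatives lie in $D$ is either empty or a clade of $T'$. It differs from $D$ within at most two blocks. In both cases $d(D,T')\le4K$.

Use parts 1 and 2 of Lemma 14 on the small edges and part 3 on the large edges. Since $\hat T$ has expected score at least that of $T'$,
$$c\sum_{e\text{ large}}p_e\,d(D_e,\hat T)+\frac{1-\pi}\theta\ln\frac g{\chi+\sqrt n}\le C(1+\pi\ln n).$$
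Here $g=\Theta(n/\ln n)$. By Theorem 4 the logarithm is bounded below, which proves (5). If $\pi\le\frac12$, dropping the first term gives
$$\chi+\sqrt n\ge c\,e^{-C\pi\ln n}\,n/\ln n.\tag{7}$$

*A competitor built from $\hat T$.* It remains to prove $\chi\ge cn/\ln^2n$ when $\pi\le\frac12$. This also absorbs the term $\sqrt n$ in (7). We may assume $\chi\le n/(8K)$.

Exactly $n-2\chi$ clades of $\hat T$ have one leaf child and one internal child. They form fewer than $2\chi$ vertical runs, each directly above a cherry or a fork. The runs therefore contain at least $(n-2\chi)/K-2\chi\ge n/(2K)$ disjoint *segments* of $K$ consecutive clades
$$A\cup\{v_1\},\ \dots,\ A\cup\{v_1,\dots,v_K\},\qquad A\in\hat T.$$

Fix one maximizing clade of $\hat T$ for each score vector. Choose the $g'=\lfloor n/(2K^2)\rfloor$ segments least likely to contain it. Together they contain it with probability at most $1/K$. In each chosen segment, replace the first $K-1$ clades by $\{v_1,v_2\},\dots,\{v_1,\dots,v_K\}$. This gives a binary tree $T''$ that retains each base clade $A$ and has $g'$ disjoint caterpillar clades with $K$ leaves.

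The best score can fall only when the fixed maximizer lies in a chosen segment. It then falls by at most $K$, because $A$ is still available. So the large edges lose at most $1$ in total expected score. By Lemma 14, the small edges gain at least
$$(1-\pi)\Big(\theta^{-1}\ln\frac{g'}{\chi+\sqrt n}-C\Big).$$
Optimality of $\hat T$ forces $\chi+\sqrt n\ge cg'$, as required. ◀

### 4.2 Equal edge lengths

▶ **Corollary 15.** *Assume calibrated weights, equal edge lengths and large $n$. Let $\hat T$ minimize the expected flip cost.*

1. *For every true tree, $cn/\ln^2n\le\chi(\hat T)\le Cn/\ln n$, and the average of $d(D,\hat T)$ over the large true clades is $O(\ln n)$.*
2. *For a Yule tree, $\mathbb E\chi(\hat T)=\Theta(n/\ln n)$, and the average of $d(D,\hat T)$ over all true clades has expectation $\Theta(\ln\ln n)$.*

**Proof.** The $n$ leaf edges are small, so $\pi<\frac12$. If there are $N$ large true clades, then $N+1$ maximal small clades partition the leaves. Hence $N+1\ge n/(\varepsilon\ln n)$ and $\pi\ge c/\ln n$. Part 1 follows from Theorem 4, from (6), and from (5) divided by $\pi$.

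For Yule trees, (4) gives $\mathbb E[\pi\ln n]=O(1)$. Then (6) and Jensen's inequality give $\mathbb E\chi(\hat T)\ge cn/\ln n$. By (5), the large clades contribute $O(1)$ to the expected average error. Using $d(D,\hat T)\le|D|$ and (4), the small clades contribute $O(\ln\ln n)$.

For the lower bound, let $D$ be a true clade with $b\ge2$ leaves and $d(D,\hat T)<b/2$. More than $b/2$ of its leaves lie in an internal clade of $\hat T$ with at most $2b$ leaves. Such clades cover at most $2b\chi(\hat T)$ leaves. True clades of size $b$ are disjoint, so there are at most $4\chi(\hat T)$ choices of $D$. Therefore
$$\sum_{D\in T^*}d(D,\hat T)\ge\sum_{2\le b\le(\ln n)^{1/3}}\frac b2\big(N_b-4\chi(\hat T)\big).$$
By (4) and part 1, the right side has expectation $\Omega(n\ln\ln n)$. ◀

For comparison, the average clade of a Yule tree has $\Theta(\log n)$ leaves in expectation. The optimum thus misses almost every internal clade, although its total error is a vanishing fraction of the total clade size.

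## 5 Discussion

At fixed positive error rates, hard assignment of mutations imposes a logarithmic resolution limit. It holds for every choice of fixed weights and edge lengths. More mutations do not remove it, and neither does solving the optimization problem exactly.

This bears on the distinction between linear and branched tumor evolution. In the setting of Corollary 15, a caterpillar with one cherry and a balanced tree with $n/2$ cherries both produce optima with $n/(\log n)^{\Theta(1)}$ cherries. Balanced trees become locally linear, and linear trees acquire many false branches. This is consistent with the biases in both directions seen on small trees in [14].

The results have limits. They are asymptotic, and our constants are far too weak to predict the error on a particular data set. For finite $m$ they concern supported clades. A heuristic started from a good tree may keep correct edges that the objective does not support, and its accuracy on those edges then comes from the starting tree. The guarantees of Section 4 concern the exact optimum with unlimited data, and they bound averages over clades.

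Two questions remain in the setting of Corollary 15. The first is whether every individual true clade is recovered up to $O(\log n)$ leaves. The second is the exact order of the number of false cherries when the true tree is a caterpillar.

## References

1. D. Chen, O. Eulenstein, D. Fernández-Baca, and M. Sanderson. Minimum-flip supertrees: complexity and algorithms. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 3(2):165–173, 2006.
2. J. Coddington and N. Scharff. Problems with zero-length branches. *Cladistics*, 10:415–423, 1994.
3. J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Syst. Zool.*, 27:401–410, 1978.
4. S. Fortunato and M. Barthélemy. Resolution limit in community detection. *PNAS*, 104:36–41, 2007.
5. D. Gusfield. Efficient algorithms for inferring evolutionary trees. *Networks*, 21:19–28, 1991.
6. Y. Han and E. K. Molloy. Quartets enable statistically consistent estimation of cell lineage trees under an unbiased error and missingness model. *Algorithms Mol. Biol.*, 18, 2023.
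7. S. Karlin and S. F. Altschul. Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes. *PNAS*, 87:2264–2268, 1990.
8. H. Kesten. On the number of self-avoiding walks. *J. Math. Phys.*, 4:960–969, 1963.
9. F. Lemoine et al. Renewing Felsenstein's phylogenetic bootstrap in the era of big data. *Nature*, 556:452–456, 2018.
10. A. McKenzie and M. Steel. Distributions of cherries for two models of trees. *Math. Biosci.*, 164:81–92, 2000.
11. E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 6(1):126–133, 2009. arXiv:0802.0914.
12. C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *J. Stat. Phys.*, 26:613–628, 1981.
13. N. A. Rosenberg. The mean and variance of the numbers of r-pronged nodes and r-caterpillars in Yule-generated genealogical trees. *Ann. Comb.*, 10:129–146, 2006.
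14. G. Satas, M. A. Myers, and S. P. Shah. Statistical inconsistency of error-correction objectives for perfect phylogenies. In *WABI 2026*, LIPIcs 390, 23:1–23:24, 2026.
15. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26:362–391, 1983.
16. L. L. Weber and M. El-Kebir. Distinguishing linear and branched evolution given single-cell DNA sequencing data of tumors. *Algorithms Mol. Biol.*, 16:14, 2021.
17. M. Wilkinson et al. The shape of supertrees to come: tree shape related properties of fourteen supertree methods. *Syst. Biol.*, 54:419–431, 2005.
18. Y. Wu. Accurate and efficient cell lineage tree inference from noisy single cell data: the maximum likelihood perfect phylogeny approach. *Bioinformatics*, 36:742–750, 2020.
19. H. Zhang, Y. Zhang, T. Gao, et al. ScisTree2 enables large-scale inference of cell lineage trees and genotype calling using efficient local search. *Genome Res.*, 35:2781–2791, 2025.

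## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 5

Put $\kappa=w/(2+w)$, $a=\lceil2(1+w)r/w\rceil$ and $\ell=a/\kappa$. Both $a$ and $\ell$ are $O(r)$, with constants depending on $w$. Let $R_0$ be the largest member of $\mathcal R$ with at most $\ell$ elements, or the empty set if there is none. The map has two steps.

First, overwrite $W$ with $y$ and set every coordinate of $R_0$ to $-w$. If no member of $\mathcal R$ now has positive score, stop.

Otherwise, let $R_1$ be the smallest member with positive score, so that $|R_1|>\ell$. Let $I$ be the set of its coordinates whose current value exceeds $-w/2$. Then
$$0<|I|-\frac w2\big(|R_1|-|I|\big),$$
so $|I|>\kappa|R_1|>a$. Choose a uniformly random $a$-element subset $J\subseteq I$ and set its coordinates to $-w$.

*Properties 1–3.* Property 1 is immediate. If the map stops after the first step, so is property 2. Otherwise, members of $\mathcal R$ smaller than $R_1$ have nonpositive score, and the other members lose at least $aw/2\ge(1+w)r$ in the second step. This proves property 2.

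If $v\in R_0$, then $\ell/|R(v)|\ge1$. Any other $v\notin W$ can change only if $R(v)\subseteq R_1$, and then with probability at most $a/|I|\le\ell/|R(v)|$. This proves property 3.

*Property 4.* The map does not depend on $P$, so we may assume that $P$ is a product distribution. Overwriting $j$ fixed coordinates with fixed values from $\{-w,1\}$ produces a law that is at most $q^{-j}P$.

Number the leaves so that each member of $\mathcal R$ is an initial segment. A set $J$ whose last element has number $t$ can be chosen only if $|R_1|\ge t$. Whatever $\xi$ is, this set is therefore chosen with probability at most
$$\binom{|I|}a^{-1}\le\Big(\frac a{|I|}\Big)^a\le\Big(\frac\ell t\Big)^a.$$
There are at most $t^{a-1}/(a-1)!$ such sets. Once $J$ is fixed, the map overwrites at most $r+\ell+a$ fixed coordinates with fixed values. We sum over $J$ and over the case that the map stops early:
$$\Pr(\xi'\in E)\le q^{-(r+\ell+a)}\Big(1+\frac{\ell^a}{(a-1)!}\sum_{t=1}^n\frac1t\Big)P(E).$$
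Since $\ell^a/(a-1)!\le a(e/\kappa)^a$ and $q\le\frac12$, this is at most $q^{-C_1r}(\ln n)P(E)$ for a suitable $C_1(w)$. ◀

### A.2 Proof of Lemma 14

*Part 1.* The internal clades of $T$ lie on exactly $\chi(T)$ heavy paths, one through each cherry. Along one path the sets $Q\setminus D$ are nested. Their scores are therefore values $S_j$ of a single random walk with non-carrier steps. Since $e^{\theta S_j}$ is a nonnegative martingale with mean one, the walk ever reaches level $t$ with probability at most $e^{-\theta t}$.

Each leaf belongs to the top clades of at most $1+\log_2n$ heavy paths. So at most $|D|(1+\log_2n)$ paths meet $D$, and on these $S(Q)\le|D|+S(Q\setminus D)$. Singletons score at most $1$. For $t>1$ and $|D|\le\varepsilon\ln n$, it follows that
$$\Pr(M_T\ge t)\le\Big(\chi(T)+|D|(1+\log_2n)e^{\theta|D|}\Big)e^{-\theta t}\le\big(\chi(T)+\sqrt n\big)e^{-\theta t}.$$
Integrating the tail proves part 1.

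*Part 2.* Carrier scores stochastically dominate non-carrier scores, so we may take $D=\emptyset$. The $g$ caterpillars then give $g$ independent walks $S_1,\dots,S_K$, all of whose values are clade scores.

Tilt the step distribution by $e^{\theta\xi}$. Under the tilted law $\tilde P$ the drift is $\varphi'(\theta)$. By the law of large numbers and the choice of $K$, we have $\tilde P(S_K\ge\theta^{-1}\ln n)\ge\frac12$ for large $n$.

Let $0<t\le t_1:=\theta^{-1}\ln g$, and let $\sigma$ be the first time at which the walk is at least $t$. Then $S_\sigma\le t+1$, so
$$\Pr(\sigma\le K)=\tilde{\mathbb E}\big[e^{-\theta S_\sigma};\ \sigma\le K\big]\ge\tfrac12e^{-\theta(t+1)}.$$
Independence gives $\Pr(M_T<t)\le\exp\big(-\tfrac12e^{\theta(t_1-t-1)}\big)$. Since $M_T\ge-w$,
$$\mathbb E M_T\ge t_1-w-\int_0^\infty\exp\big(-\tfrac12e^{\theta(u-1)}\big)\,du=t_1-C.$$

*Part 3.* We have $\mathbb E_DS(D)=\mu|D|$. A clade nearest to $D$ scores at least $S(D)-\max(1,w)\,d(D,T)$, which gives the lower bound.

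For any $Q$, the difference $S(Q)-S(D)$ is a sum of $|Q\triangle D|$ independent terms. Each term $\zeta$ is a non-carrier score or the negative of a carrier score, so it is bounded and has negative mean. Choose $z,c>0$ such that $\mathbb Ee^{z(\zeta+c)}\le1$ for both kinds of term. Then
$$\mathbb E_D\,e^{z(M_T-S(D)+c\,d(D,T))}\le\sum_{Q\in T}\mathbb E_D\,e^{z(S(Q)-S(D)+c|Q\triangle D|)}\le2n.$$
Jensen's inequality gives the upper bound. ◀
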